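# Lossless Abstraction of Environments for Balanced Truncation of Interconnected Subsystem Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states an abstracted environment needs in order to leave the structure-preserving balanced truncation of a subsystem unchanged. Consider a stable, minimal subsystem with $n$ states, $m$ inputs and $p$ outputs, with injective input matrix and surjective output matrix, and let $q=\min(m,p)$. Every stabilizing environment, of any order, has an abstraction of order at most $(q(m+p)+1)n+q+2$ that gives exactly the same structured Gramians for all constant augmentation weights. This abstraction may be unstable in open loop.

For $n>m=p\ge4$, some stable environments require at least $2(m-1)(m-3)(n-m)-n$ states. This remains true if only the truncation projections must agree, or if the Gramians may differ by any finite factor, for all nonsingular weights. The worst-case order is thus $(2+o(1))m^2n$ for square subsystems as $m,\,n/m\to\infty$. If the abstraction must be stable, no bound in terms of the dimensions exists, already for $n=3$ and $m=p=2$. If instead nonsingular weights are fixed in advance and the external channels may be changed, $n$ states reproduce all reduced models. The results concern the order of an abstraction, not the cost of computing it.

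## 1. Introduction

Which dynamics of a component matter depends on the system into which it is built. Interconnected systems balanced truncation (ISBT) [3, 4] accounts for this by balancing each subsystem with the corresponding diagonal blocks of the closed-loop Gramians. It therefore needs a model of the subsystem's entire environment, which can be far larger than the subsystem.

Poort, Besselink, Fey and van de Wouw [1], extending [2], replace this environment by a low-order *abstraction*. They then *augment* the abstraction with weighted copies of the subsystem's inputs and outputs, and reduce the subsystem within the result. The weights are tuning parameters. Their analysis, like that of recent modular reduction methods [5], treats each replacement as a norm-bounded error. The order of the abstraction then depends on how well the environment itself can be approximated.

ISBT, however, sees the environment only through two matrices of the size of the subsystem. We therefore ask: *how many states does an abstraction need to be indistinguishable from the true environment, however the weights are tuned afterwards?*

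The closest earlier results are covariance equivalent realizations [6], covariance assignment [7] and the characterization of state covariances [8]. These reproduce one Gramian for one excitation. Here a single feedback loop must reproduce two families of Gramians, and we are not aware of earlier order bounds for this problem. We borrow the projection of [6], the closed-loop equations of system level synthesis [9], and the vectorization used in multiobjective $\mathcal H_2$ control [10].

Our first contribution is a lossless abstraction whose order depends only on the dimensions of the subsystem (Theorem 1). In particular, it does not depend on the number of other subsystems or on the Hankel singular values of the environment.

Secondly, we prove that this order is asymptotically optimal for square subsystems, even under two much weaker requirements (Theorem 2). We also prove that no such bound holds for stable abstractions (Theorem 3). The final step of that proof follows the idea behind the unbounded order of stable compensators [11].

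Finally, we examine three variants of the framework: fixed weights, abstraction after augmentation, and abstraction of individual subsystems.

Section 2 defines the problem. Section 3 constructs the abstraction and Section 4 proves the lower bounds. Section 5 treats the variants, and Section 6 concludes.

*Notation:* Transfer matrices are real rational unless stated otherwise. The set $\mathcal{RH}_\infty$ contains the proper, stable ones, and $\deg$ denotes the McMillan degree (order). For a stable, strictly proper $F$ with impulse response $f$, we write $\langle F\rangle=\int_0^\infty ff^\top dt$. Unit vectors are denoted by $e_i$. We use the standard facts that $\deg$ is the sum of the local degrees at the poles, that the local degree is the largest pole order among all minors, and that it depends only on the principal part [12].

## 2. Problem setting

### 2.1. A subsystem and its environment

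Consider one subsystem $\Sigma(s)=C(sI-A)^{-1}B+D$, with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and output $y\in\mathbb R^p$. The following assumption holds throughout.

**Assumption 1.** The realization is minimal, $A$ is Hurwitz, $B$ has full column rank and $C$ has full row rank.

The rest of the interconnected system forms the proper *environment*

$$\begin{bmatrix}z\\u_E\end{bmatrix}=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}\begin{bmatrix}w\\y\end{bmatrix}.$$

We call $E$ *admissible* if setting $u=u_E$ gives a well-posed, asymptotically stable interconnection of minimal realizations. We call it *stable* if also $E\in\mathcal{RH}_\infty$.

As in Algorithm 1 of [1], augmentation adds an input $w_a$ and an output $z_a$ through

$$u=u_E+G_uw_a,\qquad z_a=G_yy.$$

The weights $G_u$ and $G_y$ are constant square matrices, which we take to be real.

### 2.2. Structure-preserving balancing

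Define

$$X=(sI-A)^{-1}B,\qquad Y=C(sI-A)^{-1},\qquad R=E_{22}(I-\Sigma E_{22})^{-1}.$$

As a closed-loop transfer matrix, $R$ is stable and satisfies $\deg R\le n+\deg E$. The closed-loop maps from $w$ to $x$ and from $x(0)$ to $z$ are

$$F_w=X(I+R\Sigma)E_{21},\qquad H_z=E_{12}(I+\Sigma R)Y.$$

The subsystem blocks of the augmented closed-loop Gramians are therefore

$$\begin{aligned}P&=\langle F_w\rangle+P_a(G_u),&P_a(G_u)&=\langle X(I+R\Sigma)G_u\rangle,\\ Q&=\langle H_z^\top\rangle+Q_a(G_y),&Q_a(G_y)&=\langle (G_y(I+\Sigma R)Y)^\top\rangle.\end{aligned}\tag{1}$$

For nonsingular weights, minimality gives $P_a,Q_a\succ0$.

Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $PQ$. If $\sigma_r>\sigma_{r+1}$, ISBT of order $r$ projects the subsystem with the spectral projector $\Pi_r$ of $PQ$ that belongs to the $r$ largest eigenvalues.

### 2.3. Problem statement

An *abstraction* is any admissible environment $\check E$ used in place of $E$. All quantities derived from it carry a check.

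**Definition 1.** An abstraction is

1. *lossless* if $\check P=P$ and $\check Q=Q$ for all weights;
2. *comparable* if there is a finite $c\geq 1$ such that $c^{-1}P\preceq\check P\preceq cP$ and $c^{-1}Q\preceq\check Q\preceq cQ$ for all nonsingular weights;
3. *projection-preserving* if, for all nonsingular weights and all $r$ with $\sigma_r>\sigma_{r+1}$, the projector $\Pi_r$ equals $\operatorname{diag}(I_r,0)$ in some coordinates in which $\check P=\check Q$ is diagonal.

A lossless abstraction has the other two properties. Our goal is to bound the required order from above for the first notion, and from below for the second and third.

## 3. Lossless abstraction of an environment

We first split an environment into three parts that can be chosen independently. We then compress each part without changing its Gramian.

### 3.1. Composing an environment

The feedback part is described by $R$, or by

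$$\Xi=(sI-A)^{-1}+XRY,\qquad U=RY,\qquad V=XR.\tag{2}$$

**Lemma 1.** Let $R\in\mathcal{RH}_\infty$, with $I+DR(\infty)$ nonsingular. Then $E_{22}=R(I+\Sigma R)^{-1}$ internally stabilizes $\Sigma$, and $\deg E_{22}=\deg\Xi-n$.

*Proof.* The first claim is the Youla parametrization for a stable plant [13].

The system $K=E_{22}(I-DE_{22})^{-1}$ has the same degree as $E_{22}$, and $\Xi=(sI-A-BKC)^{-1}$. If $(A_K,B_K,C_K,D_K)$ is a minimal realization of $K$, then $\Xi$ has the realization

$$\left(\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix},\ \begin{bmatrix}I\\0\end{bmatrix},\ \begin{bmatrix}I&0\end{bmatrix}\right).$$

This realization is minimal, because $(A_K,B_KC)$ is controllable and $(BC_K,A_K)$ is observable by Assumption 1. ∎

Call a stable, strictly proper $F$ an *input response* if $F=XF_u$ for some $F_u$. If the columns of $B_\perp$ span $\ker B^\top$, this is equivalent to

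$$B_\perp^\top f(0)=0,\qquad B_\perp^\top(\dot f-Af)=0.\tag{3}$$

Dually, a stable, strictly proper $H=H_yY$ is an *output response*.

**Lemma 2.** Let $E_{22}$ internally stabilize $\Sigma$, let $F=XF_u$ be an input response, and let $H=H_yY$ be an output response. Then

$$u_E=F_uw+E_{22}(y-\Sigma F_uw),\qquad z=H_y(y-\Sigma u_E)\tag{4}$$

is an admissible environment with $F_w=F$ and $H_z=H$. Its order is at most $\deg E_{22}+\deg F+\deg H$, and it is stable if $E_{22}$ is stable.

*Proof.* With $B^+$ a left inverse of $B$, both $F_u=B^+(sI-A)F$ and $\Sigma F_u=CF+DF_u$ can be realized on the states of $F$. Dually, $H_y$ and $H_y\Sigma$ can be realized on the states of $H$. This gives the order bound.

The states of $F$ are driven only by $w$, and those of $H$ affect only $z$. Both stability claims follow.

For zero initial states, (4) gives $(I-E_{22}\Sigma)(u-F_uw)=0$, so $x=Fw$. If $x(0)$ is the only excitation, then $y-\Sigma u_E=Yx(0)$, so $z=Hx(0)$. ∎

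### 3.2. Compression with an exact Gramian

The projection in the next proof is that of [6]. It can produce undamped modes, in which case the Gramian is lost. We show that one additional state always repairs this while retaining all first-order differential relations.

**Lemma 3.** Let $F$ be stable and strictly proper. There is a stable, strictly proper $\check F$ of the same size such that

$$\deg\check F\le\operatorname{rank}\langle F\rangle+1,\qquad\langle\check F\rangle=\langle F\rangle,\qquad\check f(0)=f(0).$$

Moreover, $\check f$ satisfies every relation $L_1\dot f+L_0f=0$, with constant $L_0,L_1$, that $f$ satisfies.

*Proof.* Assume $F\neq0$. Write $f=\Gamma\xi$, where $\Gamma$ has full column rank and $\int_0^\infty\xi\xi^\top dt=I$. Set

$$b=\xi(0),\qquad M=\int_0^\infty\dot\xi\xi^\top dt,$$

so that $M+M^\top=-bb^\top$. Let $\mathbb W$ be spanned by the columns of $\dot\xi(t)-M\xi(t)$ for $t\ge0$.

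If $L_1\dot\xi+L_0\xi=0$, multiplying by $\xi^\top$ and integrating gives $L_1M+L_0=0$. Hence $L_1\mathbb W=0$. It therefore suffices to find $\check\xi$ of the stated order, with initial value $b$ and Gramian $I$, such that the columns of $\dot{\check\xi}-M\check\xi$ lie in $\mathbb W$.

*Step 1: making the undamped modes simple.* Let $\mathbb J$ be the space of real skew-symmetric matrices with range in $\mathbb W$, and write $M_J=M+J$ for $J\in\mathbb J$. Suppose $M_Jv=i\omega v$ with $\omega$ real and $v\ne0$. From $M_J+M_J^\top=-bb^\top$ we obtain

$$b^\top v=0,\qquad v^HM_J=i\omega v^H.\tag{5}$$

Thus each imaginary eigenspace has an invariant orthogonal complement.

Furthermore, $v$ is not orthogonal to $\mathbb W$. Otherwise $v^H\dot\xi=i\omega v^H\xi$, and the decay of $\xi$ would force $v^H\xi=0$, although $\xi$ has Gramian $I$.

Choose $J$ so that $M_J$ has as many distinct eigenvalues as possible. Suppose an imaginary eigenspace has an orthonormal basis $Z$ with at least two columns. Under a perturbation $\tau J'$ with $J'\in\mathbb J$, the first-order shifts of this eigenvalue are the eigenvalues of the skew-Hermitian matrix $\tau Z^HJ'Z$. By maximality, $Z^HJ'Z$ is a multiple of the identity for every $J'$.

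Let $z_1,z_2$ be the orthogonal projections of two columns of $Z$ onto the complexification of $\mathbb W$. They are linearly independent, since no nonzero vector of the eigenspace is orthogonal to $\mathbb W$. As $z_1^HJ'z_2=0$ for all $J'$, we have $z_2=c\bar z_1$ for some scalar $c$. Hence

$$z_1^HJ'z_1=z_2^HJ'z_2=-|c|^2z_1^HJ'z_1.$$

So $z_1^HJ'z_1=0$ for all $J'$. This makes $z_1$ parallel to $\bar z_1$, and thus to $z_2$, a contradiction.

All imaginary eigenvalues of $M_J$ are therefore simple. We can then pick a real $d\in\mathbb W$ with $d^\top v\ne0$ for each of their eigenvectors $v$.

*Step 2: damping them.* Let $\beta$ be a real row vector with as many columns as $b$ and with $\beta\beta^\top=2$. For $\tau>0$, define

$$\tilde M=\begin{bmatrix}M_J&\tau d\\-\tau d^\top-\beta b^\top&-1\end{bmatrix},\qquad\tilde b=\begin{bmatrix}b\\\beta\end{bmatrix}.$$

Then $\tilde M+\tilde M^\top=-\tilde b\tilde b^\top$, so $\tilde M$ has no eigenvalue with positive real part. An eigenvector $(v,\eta)$ for an eigenvalue $i\omega$ would satisfy

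$$b^\top v=-\beta^\top\eta,\qquad(i\omega I-M_J)v=\tau d\eta,\qquad(1-i\omega)\eta=\tau d^\top v.\tag{6}$$

By (5), $b^\top v$ depends only on the component of $v$ orthogonal to the imaginary eigenspaces of $M_J$. On that complement $M_J$ is Hurwitz. The second equation of (6) thus gives $\|b^\top v\|\le c_0\tau|\eta|$, with $c_0$ independent of $\omega$ and $\tau$. The first equation gives $\|b^\top v\|=\sqrt2|\eta|$.

For small $\tau$, it follows that $\eta=0$. Then $M_Jv=i\omega v$ and $d^\top v=0$, so $v=0$.

Consequently, $\tilde M$ is Hurwitz and $(\tilde M,\tilde b)$ has Gramian $I$. The function $\check\xi(t)=[\,I\ \ 0\,]e^{\tilde Mt}\tilde b$ has all the required properties. ∎

### 3.3. The abstraction algorithm

Compressing $X(I+R\Sigma)$ and $(I+\Sigma R)Y$ separately would in general not give responses of one feedback loop. We therefore compress all entries of (2) together.

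**Algorithm 1.** *Lossless environment abstraction*

**Input:** A subsystem $\Sigma$ and an admissible environment $E$.

**Output:** An abstraction $\check E$ with the same input and output dimensions as $E$.

1. **Compression of the feedback part.** Stack all entries of $\Xi,U,V$ in one column. Apply Lemma 3 and unstack the result as $\check\Xi,\check U,\check V$.
2. **Recovery of the feedback.** With $C^+$ a right inverse of $C$, set $\check R=\check U(sI-A)C^+$ and $\check E_{22}=\check R(I+\Sigma\check R)^{-1}$.
3. **Compression of the external channels.** Apply Lemma 3 to $F_w$ and to $H_z^\top$.
4. **Composition.** Combine the three parts by (4).

**Theorem 1.** Let $\Sigma$ satisfy Assumption 1, let $E$ be admissible, and let $q=\min(m,p)$. Then Algorithm 1 returns a lossless abstraction with

$$\deg\check E\le\big(q(m+p)+1\big)n+q+2.\tag{7}$$

*Proof.* *Admissibility.* The impulse responses of (2) satisfy the equations of [9],

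$$\dot\Xi=A\Xi+BU=\Xi A+VC,\qquad\Xi(0)=I,\qquad U(0)=R(\infty)C.\tag{8}$$

Lemma 3 preserves these. In the Laplace domain they read

$$(sI-A)\check\Xi=I+B\check U,\qquad\check\Xi(sI-A)=I+\check VC.$$

Hence $B\check U(sI-A)=(sI-A)\check VC$. The rank assumptions on $B$ and $C$ now give $\check U=\check RY$ and $\check V=X\check R$. So (2) holds for the checked quantities.

Also, $\check R\in\mathcal{RH}_\infty$ and $\check R(\infty)=R(\infty)$, so Lemma 1 applies. Step 3 preserves (3) and its dual, so Lemma 2 applies.

*Losslessness.* We have

$$X(I+R\Sigma)=\Xi B+VD,\qquad(I+\Sigma R)Y=C\Xi+DU.$$

For all weights, $P_a$ and $Q_a$ are therefore determined by the Gramian of the stacked column, which step 1 preserves. Step 3 preserves the remaining terms of (1).

*Order.* By (8), the stacked impulse response takes its values in the kernel of

$$(\Xi,U,V)\mapsto A\Xi-\Xi A+BU-VC.$$

A matrix $W$ orthogonal to the range of this map satisfies $A^\top W=WA^\top$ and $B^\top W=0$. Controllability gives $W=0$. The map is thus onto $\mathbb R^{n\times n}$, and its kernel has dimension $n(m+p)$. By Lemma 3, the entries of $\check\Xi$ have a common denominator of degree at most $n(m+p)+1$.

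Let $\lambda$ be a root of this denominator, of multiplicity $\kappa$. A minimal system has no fixed modes under static output feedback [14]. That is, there is a constant $K_0$ for which $\Xi_0=(sI-A-BK_0C)^{-1}$ is analytic at $\lambda$.

The matrix $\Xi_0$ has the form (2) for some $R_0$. Hence $\check\Xi-\Xi_0=X(\check R-R_0)Y$ has rank at most $q$, and its minors have poles of order at most $q\kappa$ at $\lambda$. Summing the local degrees gives

$$\deg\check\Xi\le q\big(n(m+p)+1\big).$$

Lemma 1 subtracts $n$ states, and the external channels add at most $2(n+1)$. This proves (7). ∎

## 4. Lower bounds on the abstraction order

A rank-one weight $G_u$ may leave some state directions unexcited by $w_a$. This happens exactly when the entries of $R$ satisfy certain rational relations. We show that even the weak requirements of Definition 1 can force an abstraction to retain these relations, and then choose relations that are expensive to retain.

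### 4.1. Relations inherited by an abstraction

**Lemma 4.** Let $\mathbb V=\operatorname{im}P_a(e_ie_i^\top)$.

1. If $\check E$ is comparable, then $\operatorname{im}\check P_a(e_ie_i^\top)=\mathbb V$.
2. If $\check E$ is projection-preserving and the spaces $Q_a(G_y)\mathbb V$ together span $\mathbb R^n$, then $\operatorname{im}\check P_a(e_ie_i^\top)\subseteq\mathbb V$.

The same statements hold with the roles of $P$ and $Q$ exchanged.

*Proof.* Given any weights, approximate them by nonsingular ones and multiply these by $\alpha\to\infty$. After division by $\alpha^2$, the four Gramians tend to $P_a,Q_a,\check P_a,\check Q_a$. Statement 1 follows.

A projection-preserving abstraction satisfies $\Pi_r\check P=\check P\Pi_r^\top$ and $\Pi_r^\top\check Q=\check Q\Pi_r$. The same limit gives

$$\Pi\check P_a=\check P_a\Pi^\top,\qquad\Pi^\top\check Q_a=\check Q_a\Pi,\tag{9}$$

whenever $\Pi$ is the spectral projector of $P_aQ_a$ for its $r$ largest eigenvalues and these are separated from the others.

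Take $G_u=e_ie_i^\top$, a nonsingular $G_y$, and $r=\dim\mathbb V$. Then $\operatorname{im}\Pi=\mathbb V$ and $\operatorname{im}\Pi^\top=Q_a(G_y)\mathbb V$. By (9),

$$\check P_a(e_ie_i^\top)\,Q_a(G_y)\mathbb V\subseteq\mathbb V.$$

This extends to singular $G_y$ by continuity, and the spanning condition gives statement 2. The dual statements follow by transposition. ∎

### 4.2. General abstractions

We use the subsystem

$$\Sigma=\operatorname{diag}(\mu^{L+1},\mu I_{m-1}),\qquad\mu=\frac1{s+1},\qquad L=n-m,\tag{10}$$

in a block-diagonal minimal realization. Its channels and state blocks are numbered $0,\dots,m-1$.

**Theorem 2.** Let $n>m=p\ge4$. The subsystem (10) has a stable environment for which every abstraction that is comparable or projection-preserving satisfies

$$\deg\check E\ge2(m-1)(m-3)(n-m)-n.\tag{11}$$

*Proof.* *The environment.* Put $k=m-1$ and

$$\vartheta_1=\Big(\frac{s-1}{s+1}\Big)^L,\qquad\vartheta_2=\Big(\frac{s-2}{s+1}\Big)^L,\qquad\rho_l=\epsilon\,\vartheta_1^{\,l}\vartheta_2^{\,2k-1-l}\quad(0\le l\le 2k-1).$$

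Let $R$ have zero diagonal. Reading row $k+1$ as row $1$, define

$$\begin{aligned}R_{0i}&=\rho_{2i-1},\qquad R_{i+1,0}=\rho_{2i-2}&&(1\le i\le k),\\R_{i+1,i}&=\vartheta_2R_{0i}=\vartheta_1R_{i+1,0}&&(1\le i\le k),\\R_{i+2,i}&=\vartheta_1R_{0i}=\vartheta_2R_{i+2,0}&&(1\le i<k),\\R_{ji}&=R_{0i}&&\text{(all other off-diagonal entries).}\end{aligned}\tag{12}$$

These definitions are consistent because $\vartheta_1\rho_l=\vartheta_2\rho_{l+1}$. For small $\epsilon>0$, the small-gain theorem shows that $E_{22}=R(I+\Sigma R)^{-1}$ is stable. Choose any stable transfer matrices for the other blocks of $E$.

*The spanning condition.* For $i\ge1$, the space $\mathbb V_i=\operatorname{im}P_a(e_ie_i^\top)$ is spanned by the Markov parameters of $\mu Be_i+\mu XRe_i$. The first of these is $Be_i$, so $\mathbb V_i$ does not depend on $\epsilon$. It projects onto every state block, since the off-diagonal entries of $R$ are nonzero and each block is controllable.

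At $\epsilon=0$, the matrix $Q_a(e_je_j^\top)$ is positive definite on block $j$ and zero elsewhere. The spaces $Q_a(e_je_j^\top)\mathbb V_i$, $0\le j\le k$, therefore span $\mathbb R^n$. This persists for small $\epsilon$. The dual condition holds by the same argument. Lemma 4 thus applies to every column and row with index at least $1$.

*Inherited relations.* Let $\vartheta\in\{1,\vartheta_1,\vartheta_2\}$, and let $i,j\ge1$ be distinct. There is a constant vector $\ell$ with $\ell^\top X=\mu(e_j-\vartheta e_0)^\top$. For this vector,

$$\ell^\top X(I+R\Sigma)e_i=\mu^2(R_{ji}-\vartheta R_{0i}).$$

The relation $R_{ji}=\vartheta R_{0i}$ is thus equivalent to $\ell\perp\mathbb V_i$. By Lemma 4, it passes to $\check R$. Dually, so does every relation $R_{ji}=\vartheta R_{j0}$.

The relations in (12) connect all off-diagonal entries. Hence there is one scalar rational function $t$ such that

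$$\check R_{ji}=tR_{ji}\qquad\text{for all }j\ne i.$$

Both $t\rho_0$ and $t\rho_{2k-1}$ lie in $\mathcal{RH}_\infty$. The functions $\rho_0$ and $\rho_{2k-1}$ have no common zero, even at infinity, so $t\in\mathcal{RH}_\infty$.

*The factor $t$ is nonzero.* For a comparable abstraction, this follows from statement 1 of Lemma 4, because $\mathbb V_1$ projects onto block $0$.

Suppose that $\check E$ is projection-preserving and $t=0$. Then $\check R$ is diagonal. For $G_y=I$ and diagonal $G_u$, the matrix $\check P_a\check Q_a$ is block diagonal. Its block $j$ equals $(G_u)_{jj}^2$ times a fixed matrix with positive eigenvalues. We can therefore let $G_u\to e_1e_1^\top$ while the blocks have pairwise disjoint spectra.

With $r=\dim\mathbb V_1$, the projectors in (9) commute with $\check P_a\check Q_a$, so they are block diagonal. Their limit has range $\mathbb V_1$. Since $\mathbb V_1$ projects onto every block, this gives $\mathbb V_1=\mathbb R^n$. That contradicts the existence of a nonzero $\ell\perp\mathbb V_1$.

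*Counting zeros.* Form the square matrix with entries $\check R_{ji}-\check R_{0i}$, for $3\le j\le k$ and $1\le i\le k-2$. Its degree is at most $\deg\check R$. Its entries vanish for $j>i+2$, so it is triangular, with determinant

$$\prod_{i=1}^{k-2}(\vartheta_1-1)\,t\,\rho_{2i-1}\not\equiv0.$$

Each $\rho_l$ has $(2k-1)L$ zeros in $\{1,2\}$, counted with multiplicity. The function $\vartheta_1-1$ has $L$ zeros on the imaginary axis, including infinity. No factor has a pole at any of these points. Therefore

$$2k(k-2)L\le\deg\check R\le n+\deg\check E,$$

which is (11). ∎

For $m=p$, the upper bound (7) equals $(2m^2+1)n+m+2$. Its ratio to (11) tends to one as $m$ and $n/m$ tend to infinity. In this regime, all three notions in Definition 1 have worst-case order $(2+o(1))m^2n$.

### 4.3. Stable abstractions

The robust performance analysis of [1] requires a stable abstraction error, and hence a stable $\check E_{22}$. Under this requirement, Theorem 1 has no counterpart.

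**Theorem 3.** For every positive integer $N$, there are a subsystem with $n=3$ and $m=p=2$, and a stable environment, with the following property. Every abstraction that has $\check E_{22}\in\mathcal{RH}_\infty$ and is comparable or projection-preserving has order at least $N$.

*Proof.* We use the variable $\zeta=(1-s)/(1+s)$. A function lies in $\mathcal{RH}_\infty$ exactly when it has no poles in $|\zeta|\le1$. Set

$$\gamma=2N+2,\qquad b_1=\zeta^2,\qquad b_2=1-2\zeta,\qquad\beta=-\frac{\gamma^3}{\gamma+2},\qquad v=\frac{1+\beta b_1b_2}{1+\gamma\zeta}.$$

The choice of $\beta$ makes $v$ a quadratic polynomial, with $v=1-\gamma\zeta+O(\zeta^2)$. Define

$$\Sigma=\begin{bmatrix}b_1(1+\gamma\zeta)&b_1b_2\\\beta b_1b_2&b_2v\end{bmatrix},\qquad\text{so that}\qquad\Sigma^{-1}=\begin{bmatrix}v/b_1&-1\\-\beta&(1+\gamma\zeta)/b_2\end{bmatrix}.$$

The subsystem is stable and biproper. Up to a constant, $\Sigma^{-1}$ is diagonal, with a double pole at $s=1$ in channel 1 and a simple pole at $s=1/3$ in channel 2.

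Take a minimal realization of $\Sigma^{-1}$ with the corresponding state blocks of sizes 2 and 1, and invert it. The resulting realization of $\Sigma$ satisfies Assumption 1, and

$$X\Sigma^{-1}=\operatorname{diag}(X_1,X_2),\qquad\Sigma^{-1}Y=\operatorname{diag}(Y_1,Y_2).$$

Up to sign, $X_i$ and $Y_i$ are the input-to-state and state-to-output maps of the two blocks.

Now let

$$T=\operatorname{diag}\Big(\zeta^2(1+\zeta/2)^{2\gamma},\ \frac{b_2}{1+\gamma/2}\Big),\qquad E_{22}=\Sigma^{-1}-T^{-1}.$$

The principal parts at $\zeta=0$ and $\zeta=1/2$ cancel, so $E_{22}$ is stable. Since $T=\Sigma(I-E_{22}\Sigma)^{-1}$ is also stable, the loop is internally stable. Complete $E$ with any stable blocks.

We have

$$X(I+R\Sigma)=\operatorname{diag}(X_1,X_2)\,T,\qquad(I+\Sigma R)Y=T\operatorname{diag}(Y_1,Y_2).$$

Thus $\mathbb V=\operatorname{im}P_a(e_1e_1^\top)=\mathbb R^2\times\{0\}$, and $Q_a(I)\mathbb V=\mathbb V$.

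If $G_y^\top G_y$ is not diagonal, the off-diagonal block of $Q_a(G_y)$ is a nonzero multiple of the $\mathcal H_2$ inner product of $T_{22}Y_2$ with $T_{11}Y_1$. The first function is a nonzero multiple of $1/(s+1)$, so this inner product is a nonzero multiple of the value of $T_{11}Y_1$ at $s=1$. That value is nonzero, since the double pole of $Y_1$ cancels the double zero of $T_{11}$. The spanning condition of Lemma 4 therefore holds.

By Lemma 4, the stable matrix $\check T=\Sigma(I-\check E_{22}\Sigma)^{-1}$ has $\check T_{21}=0$. Let $a$ be the $(1,1)$ entry of $\check E_{22}$. Since $\check T^{-1}=\Sigma^{-1}-\check E_{22}$ is triangular,

$$h:=v-\zeta^2a=\zeta^2/\check T_{11}.$$

The first expression shows that $h$ has no poles in $|\zeta|\le1$, and that $h(0)=1$ and $h'(0)=-\gamma$. The second then shows that $h$ has no zeros there.

With $\nu=\deg\check E$, the function $h$ has at most $\nu+2$ finite zeros and $\nu$ finite poles. Each contributes at most one to $|h'(0)/h(0)|$. Hence $\gamma\le2\nu+2$, that is, $\nu\ge N$. ∎

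By Theorem 1, each of these environments has a lossless abstraction of order at most 31 once open-loop instability is allowed.

## 5. Variants of the framework

### 5.1. Fixed weights

The factor $m^2$ comes from leaving the weights open. If they are known beforehand, it suffices to match $P$ and $Q$ up to a common scalar, which changes none of the reduced models. This can be done by combining covariance assignment [7, 8] with an observer.

**Theorem 4.** Fix nonsingular weights $G_u$ and $G_y$.

1. For every admissible $E$ and all sufficiently large $\alpha$, there is an abstraction of order at most $n$, with $m$ external inputs and $p$ external outputs, such that $\check P=\alpha P$ and $\check Q=\alpha Q$.
2. For $n>m=p$, the subsystem (10) has a stable environment for which every abstraction with $\check P,\check Q$ positive multiples of $P,Q$ has order at least $n-2m-1$.

*Proof.* *Statement 1.* By (3), the Gramian of every input response lies in the linear space

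$$\mathbb L=\{P_1=P_1^\top\mid B_\perp^\top(AP_1+P_1A^\top)B_\perp=0\}.$$

For $P_1\in\mathbb L$, the equation $AP_1+P_1A^\top+BB^\top+BW+W^\top B^\top=0$ has a solution $W$ that depends affinely on $P_1$. If $P_1\succ0$, put $K_c=WP_1^{-1}$. By controllability, $A+BK_c$ is Hurwitz, and $(A+BK_c,B)$ has Gramian $P_1$.

Dually, each $Q_1\succ0$ in the corresponding space is the observability Gramian of a stable pair $(C,A+K_oC)$. Consider the environment

$$\dot\eta=A\eta+Bu_E-K_o\delta,\qquad\delta=y-C\eta-Du_E,\qquad u_E=K_c\eta+\sqrt\alpha\,w,\qquad z=\sqrt\alpha\,\delta.$$

For $w_a=0$, the difference $x-\eta$ evolves autonomously under $A+K_oC$, and $\delta=C(x-\eta)$. The environment is therefore admissible, with $\langle\check F_w\rangle=\alpha P_1$ and $\langle\check H_z^\top\rangle=\alpha Q_1$.

Its matrices $\check P_a,\check Q_a$ lie in the same two linear spaces. They depend smoothly on $(P_1,Q_1)$ and not on $\alpha$. The implicit function theorem at $1/\alpha=0$ gives positive definite solutions of

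$$P_1+\alpha^{-1}\check P_a=P,\qquad Q_1+\alpha^{-1}\check Q_a=Q$$

for all large $\alpha$.

*Statement 2.* Choose disjoint, conjugation-invariant subsets $\Omega,\Omega'$ of the imaginary axis with $|\Omega|=L$ and $|\Omega'|\in\{L-1,L\}$. The real matrix

$$P_\Omega=\sum_{\lambda\in\Omega}X(\lambda)e_0e_0^\top X(\lambda)^H$$

lies in $\mathbb L$, since $B_\perp^\top AX(\lambda)=\lambda B_\perp^\top X(\lambda)$. Define $Q_{\Omega'}$ dually. The assignment above and Lemma 2 give stable environments, for $j=1,2,\dots$, with

$$E_{22}=0,\qquad\langle F_w\rangle=jP_\Omega+\langle X\rangle,\qquad\langle H_z^\top\rangle=jQ_{\Omega'}+\langle Y^\top\rangle.$$

Suppose each has an abstraction of the required kind and of order at most $\nu$. After rescaling, the abstracted closed-loop maps $F_j$ from $(w,w_a)$ to $x$ satisfy $\langle F_j\rangle\to P_\Omega$. Normalize the closed-loop characteristic polynomials $\pi_j$ to unit coefficient norm. Along a subsequence, they tend to a polynomial $\pi\ne0$ of degree at most $n+\nu$.

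Let $g_j=e_0^\top CF_j$. For every complex polynomial $\phi$ of degree at most $L$, the row $\phi g_j$ is a fixed linear combination of the rows of $F_j$. Hence

$$\|\phi g_j\|_2^2\to\sum_{\lambda\in\Omega}|\phi(\lambda)\mu(\lambda)^{L+1}|^2.\tag{13}$$

Taking $\phi_0=\prod_{\lambda\in\Omega}(s-\lambda)$ gives $\|\phi_0g_j\|_2\to0$. The rows $\pi_jg_j$ are polynomials of bounded degree, and they tend to zero in $L_2$ on a compact segment of the imaginary axis that avoids $\Omega$. Their coefficients therefore tend to zero in norm.

If $\pi(\lambda)\ne0$ for some $\lambda\in\Omega$, then $g_j\to0$ uniformly near $\lambda$. Together with $\|\phi_0g_j\|_2\to0$, this gives $\|\phi_0g_j/(s-\lambda)\|_2\to0$, contradicting (13).

So $\pi$ vanishes on $\Omega$ and, dually, on $\Omega'$. Hence $n+\nu\ge2L-1$, that is, $\nu\ge n-2m-1$. At least one of the environments therefore has the claimed property. ∎

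### 5.2. Abstraction after augmentation

The obstruction in Theorem 3 depends on the order of the steps. Suppose that we first augment with identity weights, then abstract the augmented environment, and finally let $G_u$ and $G_y$ multiply the channels $w_a$ and $z_a$. The abstraction may now filter these channels.

**Proposition 1.** In this variant, every admissible environment has a stable abstraction of order at most $(m^2+p^2+2)n+m+p+2$ that reproduces $P$ and $Q$ for all weights.

*Proof.* Stack the $nm$ entries of $X(I+R\Sigma)$ in one column and apply Lemma 3. After unstacking, (3) shows that the result is an input response. It reproduces $P_a(G_u)$ for all $G_u$, and each of its $m$ columns has degree at most $nm+1$.

Treat $(I+\Sigma R)Y$ dually, and compress $F_w$ and $H_z$ as in Algorithm 1. Apply Lemma 2 to the combined responses, with zero feedback part. The result is stable and has order at most $m(nm+1)+p(np+1)+2(n+1)$. ∎

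### 5.3. Subsystem abstraction

Algorithm 2 of [1] abstracts each subsystem once and composes all environments from these abstractions. One abstraction must then serve many neighbours, which can rule out lossless compression altogether.

**Proposition 2.** Let $H$ be a stable scalar subsystem of order $N$ without zeros in the open right half-plane. Let $\Sigma^1,\dots,\Sigma^{2N}$ be stable scalar subsystems, where $\Sigma^j$ has a pole at $-j$. Connect them by $u^j=Hw$ and $z=\sum_jy^j$. If subsystem abstraction gives a lossless environment for every $\Sigma^j$, then $\deg\check H\ge N$.

*Proof.* The abstracted environment of $\Sigma^j$ has $\check E_{21}=\check H$ and $\check E_{22}=0$, so $\check H$ is stable.

Write $H(s)H(-s)=Z(s)+Z(-s)$ with $Z\in\mathcal{RH}_\infty$, and define $\check Z$ likewise. The assumption on the zeros gives $\deg Z=N$, while $\deg\check Z\le\deg\check H$.

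Some linear functional of the state of $\Sigma^j$ equals $u^j/(s+j)$. Losslessness therefore preserves

$$\frac1{2\pi}\int_{-\infty}^\infty\frac{|H(i\omega)|^2}{\omega^2+j^2}\,d\omega=\frac{Z(j)}j,$$

where the equality is Poisson's formula. Thus $Z-\check Z$ has $2N$ zeros. If $\deg\check H<N$, this function would be nonzero and of degree less than $2N$, which is impossible. ∎

For $\Sigma^j=(s+j)^{-2}$, for example, Theorem 1 gives each $\Sigma^j$ a lossless environment with at most nine states, whatever the value of $N$.

### 5.4. Practical considerations

Algorithm 1 uses Gramians of the full closed loop, so it does not by itself make ISBT cheaper. Its output need not be close to $E$ in norm, and it inherits no error certificate from [1].

The bound (7) gives a saving only when the environment is much larger than the subsystem. For the dimensions of the wafer stage benchmark of [1], it exceeds the 200 states of each environment.

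The proofs of Theorems 2 and 3 use arbitrarily large and ill-conditioned weights. For exact losslessness this is no restriction: (1) is affine in $G_uG_u^\top$ and $G_y^\top G_y$, so equality on a nonempty open set of weights implies equality for all weights. For approximate matching over a bounded, well-conditioned range of weights, smaller orders may be possible.

## 6. Conclusions

For ISBT with constant augmentation weights, every admissible environment of a subsystem satisfying Assumption 1 has a lossless abstraction whose order is bounded by the subsystem's dimensions alone. For square subsystems with $m,\,n/m\to\infty$, the worst-case order is $(2+o(1))m^2n$. Asking only for the same projections, or for Gramians within a finite factor, does not lower this leading term.

The design choices of abstracted reduction strongly affect the required order. Fixing the weights first reduces it to at most $n$ when only the reduced models must agree. Requiring a stable abstraction makes it unbounded, and a bound is restored by augmenting before abstracting. Sharing one subsystem abstraction among many neighbours can prevent lossless compression.

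Sharp bounds for strongly rectangular subsystems, and for approximate matching with well-conditioned weights, remain open.
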